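# MinMax Mean-Field Teams with Heterogeneous Followers: How Many Averages Must Be Shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-horizon, soft-constrained MinMax linear quadratic problem is studied for a leader and $n$ followers that interact through the followers' average state and action. Baharloo, Arabneydi and Aghdam showed that identical followers can play the saddle-point strategy when their average state is broadcast. Here every follower has its own time-varying dynamics and convex cost, and several scalar weighted averages of the states are broadcast at each step. Suppose that the attenuation parameter $\gamma$ exceeds the centralized optimal level $\gamma_*$ and that the joint state weight is at least $qI$ with $q>0$. Put $\kappa=1/(q(\gamma_*^{-2}-\gamma^{-2}))$. For agents of fixed dimension, $O(\sqrt\kappa\ln(2+1/\varepsilon))$ averages are shown to bring the worst-case cost within a factor $1+\varepsilon$ of the centralized saddle-point value, whatever $n$ and the horizon $T$. For equal state and action dimensions and $\kappa$ above an absolute constant, the worst network needs a number of averages of exact order $\min\{n,T,\sqrt\kappa\ln(2+1/\varepsilon)\}$, even if control laws may be nonlinear and have memory. With semi-definite state weights, the exact saddle point is attained with $O(\min\{n,T\})$ averages for all but finitely many $\gamma>\gamma_*$, and this order is also tight. Two examples are worked out.

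## I. Introduction

Vehicle fleets, sensor networks and populations of flexible loads are often coordinated by a short signal that is computed from the states of all agents and sent back to each of them. The agents in such networks are rarely identical. They are also exposed to disturbances that may be correlated across the population, and these do not average out as the network grows.

Soft-constrained MinMax control treats the disturbance as an opponent who pays a quadratic price for its energy. With centralized information, a Riccati recursion gives the saddle point whenever the attenuation parameter exceeds a critical level [2]. In a network this solution has two drawbacks: the order of the recursion grows with the population, and each action depends on every state.

Baharloo, Arabneydi and Aghdam [1, Theorem 1] remove both drawbacks for a leader and any number of identical followers. Their saddle point comes from two small Riccati equations and needs no aggregate other than the mean-field. The proof separates the mean from the deviations around it, which is possible because all followers have the same coefficients.

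Related exact results also rest on symmetry. Mean-field teams [3] and deep structured teams [4] allow several sub-populations, and the shared signal grows with their number. Clustered populations are treated in [6] and, recently, in [7]. Diagonal-plus-low-rank controllers for homogeneous agents appear in [5]. Randomly drawn heterogeneous parameters [8] and robust or zero-sum mean-field problems [9], [10] have been analyzed through the large-population limit.

Without symmetry, the closest results come from numerical linear algebra. In [11], [12], a Riccati solution is compared with that of a block-diagonal problem, and Massei and Saluzzi [12] prove that the singular values of the difference decay quickly. Their bounds concern continuous-time algebraic equations with a semi-definite quadratic term, under conditions on numerical ranges. They do not cover the indefinite, time-varying recursion of a game.

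In this paper, the homogeneity assumption of [1] is removed. The mean-field alone is then insufficient, so we let the network broadcast $r$ weighted averages and ask how large $r$ must be. For positive definite state weights and any fixed relative accuracy, we obtain a bound that is free of the number of followers and of the horizon. It depends on the system matrices only through one number $\kappa$, which measures how close the attenuation parameter is to its critical level. A family of networks shows that the bound is tight for large $\kappa$. We know of no earlier bound of either kind for this problem.

Three known ideas enter the proofs. The comparison with a block-diagonal recursion follows [11], [12]. Truncating the horizon is the principle of receding-horizon control, which Sun and Cantoni analyze for time-varying quadratic and energy-gain problems [13], [14]. The weighted identity used to control the truncation is a discrete form of the localization formula behind Agmon's estimates for Schrödinger operators [15], [16].

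Section II describes the model and Section III states the results. Section IV contains two examples and Section V concludes. All proofs are in the appendices.

## II. Problem Formulation

We write $\mathbb N_k=\{1,\dots,k\}$ and $x_{1:t}=(x_1,\dots,x_t)$. For a symmetric matrix $N$, put $\|x\|_N^2=x^\top Nx$. The symbols $\preceq$ and $\prec$ refer to the semi-definite order.

Agent $0$ is the leader, agents $i\in\mathbb N_n$ are the followers, and $T\ge2$ is the horizon. Agent $i$ has state $x^i_t$, disturbance $d^i_t$ and noise $w^i_t$ in $\mathbb R^{\ell_x}$, and action $u^i_t\in\mathbb R^{\ell_u}$. With $\bar x_t=\frac1n\sum_{i=1}^nx^i_t$ and $\bar u_t=\frac1n\sum_{i=1}^nu^i_t$, the dynamics are

$$x^0_{t+1}=A^0_tx^0_t+B^0_tu^0_t+S^0_t\bar x_t+d^0_t+w^0_t,\tag{1}$$

$$x^i_{t+1}=A^i_tx^i_t+B^i_tu^i_t+S^i_t\bar x_t+E^i_tx^0_t+d^i_t+w^i_t,\qquad i\in\mathbb N_n.\tag{2}$$

Stack the states as $\mathbf x_t=(x^0_t,n^{-1/2}x^1_t,\dots,n^{-1/2}x^n_t)$, and define $\mathbf u_t,\mathbf d_t,\mathbf w_t$ in the same way. The vectors $\mathbf x_1,\mathbf w_1,\dots,\mathbf w_T$ are independent and square integrable, and the noises are centered. Correlation across agents is allowed.

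Under *$r$-average sharing* ($r$-AS), the designer chooses matrices $C^i_t\in\mathbb R^{r\times\ell_x}$, and the vector

$$z_t=\frac1n\sum_{i=1}^nC^i_tx^i_t\in\mathbb R^r\tag{3}$$

is broadcast at time $t$. The actions have the form

$$u^0_t=g^0_t(x^0_{1:t},z_{1:t}),\qquad u^i_t=g^i_t(x^i_{1:t},x^0_{1:t},z_{1:t}).\tag{4}$$

A strategy $\mathbf g$ consists of the matrices in (3) and the laws in (4). Mean-field sharing corresponds to $r=\ell_x$ and $C^i_t=I$, while $r=n\ell_x$ permits centralized information. The disturbance $\mathbf d_t$ is a function of $\mathbf x_{1:t}$. All control and disturbance laws are Borel with at most linear growth, so every expectation below exists.

### A. Problem statement

For $\gamma>0$ and symmetric weight matrices, the cost is

$$\begin{aligned}J^\gamma(\mathbf g,\mathbf d)=\mathbb E\sum_{t=1}^T\Big[&\frac1n\sum_{i=1}^n\big(\|x^i_t\|^2_{Q^i_t}+\|u^i_t\|^2_{R^i_t}-\gamma^2\|d^i_t\|^2\big)+\|x^0_t\|^2_{Q^0_t}+\|u^0_t\|^2_{R^0_t}\\&-\gamma^2\|d^0_t\|^2+\|\bar x_t-x^0_t\|^2_{F_t}+\|\bar x_t\|^2_{P_t}+\|\bar u_t\|^2_{H_t}\Big].\end{aligned}\tag{5}$$

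Two followers are of the same *type* if their coefficients in (2) and (5) agree at all times. The number of types is denoted by $k$. The model of [1] has $k=1$, whereas here $k$ may equal $n$.

Let $J^{\gamma,*}$ be the value of $\inf_{\mathbf g}\sup_{\mathbf d}J^\gamma$ under centralized information. For $\varepsilon\ge0$, let $r(\varepsilon)$ be the least $r$ for which some $r$-AS strategy satisfies

$$\sup_{\mathbf d}J^\gamma(\mathbf g,\mathbf d)\le(1+\varepsilon)J^{\gamma,*}.\tag{6}$$

**Problem 1.** Implement the centralized saddle-point strategy under average sharing, and bound $r(0)$.

**Problem 2.** For $\varepsilon>0$, construct a strategy satisfying (6) with few averages, and find the worst-case order of $r(\varepsilon)$.

The paper makes three contributions.

1. Theorem 1 extends the saddle-point theorem of [1] to arbitrary followers, apart from finitely many values of $\gamma$.
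2. Theorem 2, the main result, bounds $r(\varepsilon)$ independently of $n$, $k$ and $T$ when the state weights are positive definite.
3. Theorem 3 gives matching worst-case lower bounds, valid for all strategies of the form (3)–(4).

## III. Main Results

In stacked variables, (1), (2) and (5) define matrices $\mathbf A_t,\mathbf B_t$ and symmetric matrices $\mathbf Q_t,\mathbf R_t$ such that

$$\mathbf x_{t+1}=\mathbf A_t\mathbf x_t+\mathbf B_t\mathbf u_t+\mathbf d_t+\mathbf w_t,\qquad J^\gamma=\mathbb E\sum_{t=1}^T\big(\|\mathbf x_t\|^2_{\mathbf Q_t}+\|\mathbf u_t\|^2_{\mathbf R_t}-\gamma^2\|\mathbf d_t\|^2\big).\tag{7}$$

**Assumption 1.** For all $t\in\mathbb N_T$ and $i\in\mathbb N_n$, one has $Q^i_t\succeq0$, $\mathbf Q_t\succeq0$, $R^i_t\succ0$ and $\mathbf R_t\succ0$.

For $k=1$ this is Assumption 1 of [1]. We work with the *level* $\eta=\gamma^{-2}$. For any level $\theta$, put $\mathbf G^\theta_t=\mathbf B_t\mathbf R_t^{-1}\mathbf B_t^\top-\theta I$. For $N\succeq0$ with $\theta N\prec I$, define

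$$\begin{gathered}\Lambda^\theta_t(N)=N(I+\mathbf G^\theta_tN)^{-1},\\ \mathcal R^\theta_t(N)=\mathbf Q_t+\mathbf A_t^\top\Lambda^\theta_t(N)\mathbf A_t,\qquad\mathcal L^\theta_t(N)=-\mathbf R_t^{-1}\mathbf B_t^\top\Lambda^\theta_t(N)\mathbf A_t.\end{gathered}\tag{8}$$

Write $\mathcal R^\theta_{s,s'}=\mathcal R^\theta_s\circ\dots\circ\mathcal R^\theta_{s'-1}$. A level $\theta>0$ is *feasible* if the recursion

$$\mathbf M^\theta_{T+1}=0,\qquad\mathbf M^\theta_t=\mathcal R^\theta_t(\mathbf M^\theta_{t+1})\tag{9}$$

satisfies $\theta\mathbf M^\theta_{t+1}\prec I$ for all $t\in\mathbb N_T$. The feasible levels form an interval $(0,\eta_*)$, as shown in Appendix I. The number $\gamma_*=\eta_*^{-1/2}$ is the centralized optimal attenuation level.

Each follower also has a local recursion of order $\ell_x$, started from $\breve M^i_{T+1}=0$:

$$\begin{cases}\breve\Delta^i_t=I+\big(B^i_t(R^i_t)^{-1}(B^i_t)^\top-\eta I\big)\breve M^i_{t+1},\\ \breve M^i_t=Q^i_t+(A^i_t)^\top\breve M^i_{t+1}(\breve\Delta^i_t)^{-1}A^i_t,\\ \breve L^i_t=-(R^i_t)^{-1}(B^i_t)^\top\breve M^i_{t+1}(\breve\Delta^i_t)^{-1}A^i_t.\end{cases}\tag{10}$$

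Call $\gamma$ *regular* if every $\breve\Delta^i_t$ is invertible. Finally, for a sequence $N=(N_1,\dots,N_{T+1})$, put

$$V(N)=\mathbb E\|\mathbf x_1\|^2_{N_1}+\sum_{t=1}^T\operatorname{Tr}\big(N_{t+1}\operatorname{Cov}(\mathbf w_t)\big).\tag{11}$$

**Theorem 1.** Suppose that Assumption 1 holds and $\gamma>\gamma_*$.

1. The centralized game has the unique feedback saddle point $\mathbf u^*_t=\mathcal L^\eta_t(\mathbf M^\eta_{t+1})\mathbf x_t$, $\mathbf d^*_t=\eta\Lambda^\eta_t(\mathbf M^\eta_{t+1})\mathbf A_t\mathbf x_t$, and $J^{\gamma,*}=V(\mathbf M^\eta)$.
2. Put $\ell=4\ell_x+2\ell_u$. If $\gamma$ is regular, then $\mathbf u^*$ is an $r$-AS strategy with $r\le\min\{k\ell_x,\ell T\}$. For suitable matrices $\Gamma^i_t$ and $\Theta^i_t$, it reads
$$u^0_t=\Gamma^0_tx^0_t+\Theta^0_tz_t,\qquad u^i_t=\breve L^i_tx^i_t+\Gamma^i_tx^0_t+\Theta^i_tz_t.\tag{12}$$
3. All but finitely many $\gamma$ are regular. If every type has at least two followers, then every $\gamma>\gamma_*$ is regular.

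*Proof.* See Appendix I. Part 1 is classical [2, Theorem 3.2], and the bound $k\ell_x$ adapts the sub-population argument of [3]. ∎

**Remark 1.** Let $k=1$ and $n\ge2$. The orthogonal splitting into $(x^0_t,\bar x_t)$ and the deviations from $\bar x_t$ turns (9) into the two Riccati equations of [1]. Hence $\gamma>\gamma_*$ is the hypothesis of [1, Theorem 1], and that theorem is recovered with $z_t=\bar x_t$. We read [1] with its misprints corrected: some transposes are misplaced, the gains lack the inverse action weights, and the value lacks the contribution of the initial means.

When the followers are all different, the bound in Theorem 1 grows with the size of the problem. One further assumption removes this growth for every $\varepsilon>0$.

**Assumption 2.** There is $q>0$ such that $\mathbf Q_t\succeq qI$ for all $t\in\mathbb N_T$.

This holds, for instance, if $Q^i_t\succeq qI$ for $i=0,\dots,n$ and $F_t,P_t\succeq0$, as in both examples of [1]. Since $\mathbf M^\theta_T=\mathbf Q_T$, it implies $q\eta_*\le1$. For $\gamma>\gamma_*$ and $\varepsilon>0$, define

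$$\kappa=\frac1{q(\gamma_*^{-2}-\gamma^{-2})}>1,\qquad h=5+\Big\lfloor\sqrt\kappa\,\big(2+\ln(1+1/\varepsilon)\big)\Big\rfloor.\tag{13}$$

Choose levels $\eta<\eta_1<\eta_2<\eta_3<\eta_*$ such that

$$\frac{\eta_2-\eta}{\eta_*-\eta}<\frac\varepsilon{1+\varepsilon},\qquad h>4+\frac{2+\ln\frac{\eta_3-\eta_1}{\eta_2-\eta_1}}{\sqrt{q(\eta_3-\eta_1)}}.\tag{14}$$

Such triples form a nonempty open set. Indeed, let $\eta_1\downarrow\eta$ and $\eta_3\uparrow\eta_*$, and let $\eta_2$ increase to the limit set by the first inequality. The right side of the second then tends to $4+\sqrt\kappa(2+\ln(1+1/\varepsilon))$, which is less than $h$.

The approximate strategy restarts the Riccati recursion every $h$ steps. Each restart ignores the distant future and compensates by assuming a slightly stronger opponent. Put $s_j=\min\{1+jh,T+1\}$ for $j\ge0$, and set $N_{T+1}=0$. For $t\in\mathbb N_T$, define

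$$N_t=\begin{cases}\mathcal R^{\eta_2}_{s_j,s_{j+1}}(0),&t=s_j\text{ for some }j,\\ \mathcal R^{\eta_1}_t(N_{t+1}),&\text{otherwise,}\end{cases}\qquad\quad\mathbf u_t=\mathcal L^{\eta_1}_t(N_{t+1})\mathbf x_t.\tag{15}$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $\gamma>\gamma_*$ and $\varepsilon>0$. For almost every triple satisfying (14), the feedback (15) is a linear memoryless $r$-AS strategy $\mathbf g_\varepsilon$ with $r\le\ell\min\{2h,T\}$. For every disturbance $\mathbf d$ and every centralized strategy $\mathbf g$,

$$J^\gamma(\mathbf g_\varepsilon,\mathbf d)\le(1+\varepsilon)J^{\gamma,*}\le(1+\varepsilon)J^\gamma(\mathbf g,\mathbf d^*).$$

In particular, for all $n$, $k$ and $T$,

$$r(\varepsilon)\le2\ell\Big(5+\sqrt\kappa\,\big(2+\ln(1+1/\varepsilon)\big)\Big).\tag{16}$$

*Proof.* See Appendix II. ∎

**Remark 2.** Theorem 2 requires no separate stability, controllability or boundedness condition, and $\gamma$ need not be regular. The strategy does not depend on the distributions of the initial states and noises. Any known number in $(\eta,\eta_*]$ may replace $\eta_*$ in (13) and (14). Once the levels are chosen, the gains are computed in $O(T(nr^2+r^3))$ arithmetic operations for fixed $\ell_x$ and $\ell_u$, where $r=\ell\min\{2h,T\}$.

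The last theorem shows that these bounds have the right order and that Assumption 2 cannot be dropped. An *instance* consists of a network, its distributions and a value of $\gamma$.

**Theorem 3.** Let $\ell_u=\ell_x$. There are absolute constants $c_0>0$ and $\kappa_0$ with the following properties.

1. Let $\bar n,\bar T\ge4$, $\bar\kappa\ge\kappa_0$ and $\varepsilon>0$, and put
$$\bar r=\ell_x\min\big\{\bar n,\ \bar T,\ \sqrt{\bar\kappa}\,\ln(2+1/\varepsilon)\big\}.$$
Among the instances covered by Theorem 2 with $n\le\bar n$, $T\le\bar T$ and $\kappa\le\bar\kappa$, the largest value of $r(\varepsilon)$ lies between $c_0\bar r$ and $144\,\bar r$.
2. For each $\bar\kappa\ge\kappa_0$, there is an instance covered by Theorem 2, with $\kappa\le\bar\kappa$, in which every $r$-AS strategy with $r<c_0\ell_x\sqrt{\bar\kappa}$ has infinite worst-case cost.
3. Let $m\ge2$ be a power of two. Some instance covered by Theorem 2 has $n=2m$, $T=m+2$, a regular $\gamma$, and $r(0)\ge m\ell_x$.
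4. Some instance of the same size satisfies Assumption 1 and $\gamma>\sqrt2\,\gamma_*$, and has $r(1/640)>m\ell_x/2$.

*Proof.* See Appendix III. ∎

The networks behind the lower bounds in parts 1–3 are well scaled: $\|\mathbf A_t\|,\|\mathbf B_t\|\le\frac12$, $\frac14I\preceq\mathbf Q_t\preceq I$ and $\mathbf R_t=\frac14I$. The constants have not been optimized.

## IV. Numerical Examples

The numbers below are evaluated directly from the formulas of the paper.

**Example 1.** Consider scalar agents with arbitrary time-varying coefficients subject to $|A^i_t|\le1$, $|B^i_t|\ge1$ and $|S^i_t|,|E^i_t|\le0.1$. Let $Q^i_t=R^i_t=F_t=1$ and $P_t=H_t=0$. Then $I\preceq\mathbf Q_t\preceq3I$ and $\|\mathbf A_t\|\le1.2$.

Using the action $-\mathbf B_t^{-1}\mathbf A_t\mathbf x_t$ in Lemma 1 below gives $\mathbf M^\theta_t\preceq4.44I$ for every $\theta<1/4.44$. Thus $\eta_*>0.225$, and $\gamma=4$ gives $\kappa<6.25$. By Theorem 2, $252$ averages suffice for $\varepsilon=10^{-2}$ and $528$ suffice for $\varepsilon=10^{-6}$, over any horizon. With a million distinct followers, one average per type would mean a million averages.

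**Example 2.** Take the scalar network of Appendix III with $m=2$ and $b=0.01$. It has four followers, horizon four and $\gamma=1$. The follower block of $\mathbf M^1_2$ has eigenvalues approximately $0.9893$, $0.9882$, $0.64$ and $0.64$, and $J^{1,*}\approx0.8144$. Two averages attain this value.

A disturbance with $d^1_1=-d^2_1$ leaves the mean-field at time $2$ unchanged. Under mean-field sharing, followers $3$ and $4$ therefore cannot react to it, and the opponent gains about $1.0125$ for each unit of energy it spends. The worst-case cost is infinite although $\gamma>\gamma_*$. Hence the information structure of [1] has to be enlarged when the followers differ.

## V. Conclusions

The saddle-point theorem of [1] was extended to followers with unrelated coefficients. Exact optimality may require a number of averages proportional to the population. With positive definite state weights and agents of fixed dimension, a relative error $\varepsilon$ requires only $O(\sqrt\kappa\ln(2+1/\varepsilon))$ averages, and this order is tight for large $\kappa$. The lower bounds use time-varying networks, so fewer averages may suffice in the time-invariant case. Intermittent sharing was not considered.

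## Appendix I. Proof of Theorem 1

Time and level indices are omitted when they are fixed.

**Lemma 1.** Let $\theta>0$, $N\succeq0$ and $\theta N\prec I$. The maps (8) are well defined. For every $x$, the function

$$(u,d)\mapsto\|x\|^2_{\mathbf Q}+\|u\|^2_{\mathbf R}-\theta^{-1}\|d\|^2+\|\mathbf Ax+\mathbf Bu+d\|^2_N$$

has the unique saddle point $u=\mathcal L(N)x$, $d=\theta\Lambda(N)\mathbf Ax$, with value $\|x\|^2_{\mathcal R(N)}$. Moreover, $\mathcal R^\theta(N)\succeq\mathbf Q$, and $\mathcal R^\theta(N)$ is nondecreasing in $N$ and in $\theta$.

*Proof.* Put $\Omega=I+N^{1/2}\mathbf GN^{1/2}\succeq I-\theta N\succ0$. Then $\det(I+\mathbf GN)=\det\Omega>0$ and $\Lambda(N)=N^{1/2}\Omega^{-1}N^{1/2}\succeq0$.

The function is strictly convex in $u$ and strictly concave in $d$. With $x'=\mathbf Ax+\mathbf Bu+d$, stationarity means $u=-\mathbf R^{-1}\mathbf B^\top Nx'$ and $d=\theta Nx'$, so that $(I+\mathbf GN)x'=\mathbf Ax$. This determines the saddle point. Its value is $\|x\|^2_{\mathbf Q}+x'^\top N(I+\mathbf GN)x'=\|x\|^2_{\mathcal R(N)}$. The function is nondecreasing in $N$ and $\theta$, and therefore so is its value. ∎

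By continuity, the set of feasible levels is open and contains all small $\theta$. By monotonicity, it is an interval.

*Part 1.* For any symmetric matrices $N_t$ with $N_{T+1}=0$ and any pair of strategies, telescoping gives

$$J^\gamma=V(N)+\mathbb E\sum_{t=1}^T\Big[\|\mathbf x_t\|^2_{\mathbf Q_t}+\|\mathbf u_t\|^2_{\mathbf R_t}-\gamma^2\|\mathbf d_t\|^2+\|\mathbf A_t\mathbf x_t+\mathbf B_t\mathbf u_t+\mathbf d_t\|^2_{N_{t+1}}-\|\mathbf x_t\|^2_{N_t}\Big].\tag{17}$$

Take $N=\mathbf M^\eta$. By Lemma 1, each bracket is nonpositive under $\mathbf u^*$ and nonnegative under $\mathbf d^*$, so this pair is a saddle point with value $V(\mathbf M^\eta)$. The stage game has only one saddle point at every time and state, which is uniqueness in the feedback sense.

*Part 2.* Introduce the decoupled data

$$\breve{\mathbf A}=\operatorname{diag}(0,A^1,\dots,A^n),\quad\breve{\mathbf Q}=\operatorname{diag}(0,Q^1,\dots,Q^n),\quad\breve{\mathbf R}=\operatorname{diag}(R^0,\dots,R^n).$$

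The matrix $\mathbf B$ is already block diagonal, and $R^0\succ0$ because it is a diagonal block of $\mathbf R$. Define $\breve{\mathbf G},\breve\Lambda,\breve{\mathcal R},\breve{\mathcal L}$ as in (8) from these data, whenever the inverse exists. The decoupled recursion started from zero has a zero leader block, and its follower blocks are given by (10).

**Lemma 2.** Let $N$ be as in Lemma 1. Let $\breve N$ be block diagonal with $I+\breve{\mathbf G}\breve N$ invertible, and suppose that $\operatorname{rank}(N-\breve N)\le j$. Then $\mathcal R(N)-\breve{\mathcal R}(\breve N)$ and $\mathcal L(N)-\breve{\mathcal L}(\breve N)$ have rank at most $j+\ell$.

*Proof.* Both $\mathbf A-\breve{\mathbf A}$ and $\mathbf Q-\breve{\mathbf Q}$ vanish on the subspace $\{x^0=\bar x=0\}$, which has codimension $2\ell_x$. The matrix $\mathbf R-\breve{\mathbf R}$ has rank at most $\ell_u$, and hence so do $\mathbf R^{-1}-\breve{\mathbf R}^{-1}$ and $\mathbf G-\breve{\mathbf G}$. Since $\Lambda=(I+N\mathbf G)^{-1}N$,

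$$\Lambda-\breve\Lambda=(I+N\mathbf G)^{-1}\big[N-\breve N-N(\mathbf G-\breve{\mathbf G})\breve N\big](I+\breve{\mathbf G}\breve N)^{-1},\tag{18}$$

which has rank at most $j+\ell_u$. Next,

$$\mathcal R(N)-\breve{\mathcal R}(\breve N)=\big[\mathbf Q-\breve{\mathbf Q}+\mathbf A^\top\Lambda(\mathbf A-\breve{\mathbf A})\big]+(\mathbf A-\breve{\mathbf A})^\top\Lambda\breve{\mathbf A}+\breve{\mathbf A}^\top(\Lambda-\breve\Lambda)\breve{\mathbf A}.\tag{19}$$

The three terms have ranks at most $2\ell_x$, $2\ell_x$ and $j+\ell_u$. In $\mathcal L(N)$, replacing $\mathbf R^{-1}$, $\Lambda$ and $\mathbf A$ one at a time produces changes of rank at most $\ell_u$, $j+\ell_u$ and $2\ell_x$. ∎

By induction, the saddle-point gain equals $\operatorname{diag}(0,\breve L^1_t,\dots,\breve L^n_t)+U_tY_t$, where $Y_t=[Y^0_t,\dots,Y^n_t]$ has at most $\ell T$ rows. With $C^i_t=\sqrt n\,Y^i_t$ one has $Y_t\mathbf x_t=Y^0_tx^0_t+z_t$. This gives (12) with $r\le\ell T$.

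For the other bound, let $\mathcal V$ consist of the stacked state vectors whose leader block is zero and whose follower blocks sum to zero over each type. We use the same symbol for the corresponding action vectors. Block-diagonal matrices whose blocks are constant on types preserve $\mathcal V$.

The matrices $\mathbf A,\mathbf Q,\mathbf R$ agree with their decoupled versions on $\mathcal V$. So does $\mathbf A^\top$, because the range of $\mathbf A-\breve{\mathbf A}$ is orthogonal to $\mathcal V$. Agreement on an invariant subspace passes to sums, products and inverses. By backward induction, the coupled and decoupled Riccati matrices and gains agree on $\mathcal V$. The difference of the gains therefore depends only on $x^0_t$ and the $k$ type averages, which gives (12) with $r=k\ell_x$.

*Part 3.* At $\eta=0$, the recursion (10) has $\breve M^i_t\succeq0$ and $\det\breve\Delta^i_t\ge1$. By backward induction, each $\det\breve\Delta^i_t$ is a rational function of $\eta$ that is finite and nonzero at $0$. Only finitely many values of $\eta$ are therefore excluded.

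Now suppose that every type has two followers, and that (10) is defined down to $\breve M^i_{t+1}$. The invertible matrix $I+\mathbf G^\eta_t\mathbf M^\eta_{t+1}$ acts on $\mathcal V$ through the blocks $\breve\Delta^i_t$. Apply it to a vector with blocks $y$ and $-y$ at two followers of the type of $i$, and zeros elsewhere. This shows that $\breve\Delta^i_ty\ne0$ for $y\ne0$, and induction completes the proof. ∎

## Appendix II. Proof of Theorem 2

Fix $1\le s<s'\le T+1$. For a sequence of vectors $p=(p_s,\dots,p_{s'})$, define

$$\mathcal D^\theta(p)=\sum_{t=s}^{s'-1}\Big(\|p_t-\mathbf A_t^\top p_{t+1}\|^2_{\mathbf Q_t^{-1}}+p_{t+1}^\top\mathbf G^\theta_tp_{t+1}\Big).$$

This form is affine in the level:

$$\mathcal D^{\theta'}(p)=\mathcal D^\theta(p)-(\theta'-\theta)\sum_{t=s+1}^{s'}\|p_t\|^2.\tag{20}$$

**Lemma 3.** Let $X_{s'}\succeq0$. Suppose that $\theta X_{t+1}\prec I$ and $X_t=\mathcal R^\theta_t(X_{t+1})$ for $s\le t<s'$.

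(a) Every sequence $p$ with $p_{s'}=X_{s'}y$ satisfies

$$\|p_s\|^2_{X_s^{-1}}\le\mathcal D^\theta(p)+\|y\|^2_{X_{s'}}.\tag{21}$$

(b) Given $\xi_s$, put $\xi_{t+1}=(I+\mathbf G^\theta_tX_{t+1})^{-1}\mathbf A_t\xi_t$, $p_t=X_t\xi_t$ and $v_t=\|\xi_t\|^2_{X_t}$. For all real $f_s,\dots,f_{s'}$, the sequence $fp=(f_tp_t)_t$ satisfies

$$\mathcal D^\theta(fp)+f_{s'}^2v_{s'}\le f_s^2v_s+\frac1q\sum_{t=s}^{s'-1}(f_{t+1}-f_t)^2\|p_t\|^2.\tag{22}$$

*Proof.* Note that $X_t\succeq qI$ for $t<s'$.

(a) Consider one step. Write $X=X_{t+1}$, $p_{t+1}=Xy'$ and $\Omega=I+X^{1/2}\mathbf GX^{1/2}\succ0$. For every $x$, completing squares gives

$$2(p_t-\mathbf A^\top p_{t+1})^\top x-\|x\|^2_{\mathbf Q}\le\|p_t-\mathbf A^\top p_{t+1}\|^2_{\mathbf Q^{-1}},$$

$$2p_{t+1}^\top\mathbf Ax-\|X^{1/2}\mathbf Ax\|^2_{\Omega^{-1}}\le\|X^{1/2}y'\|^2_\Omega=\|y'\|^2_X+p_{t+1}^\top\mathbf Gp_{t+1}.$$

The left sides add up to $2p_t^\top x-\|x\|^2_{X_t}$, whose maximum over $x$ is $\|p_t\|^2_{X_t^{-1}}$. Take $y'=X_{t+1}^{-1}p_{t+1}$ when $t+1<s'$, and $y'=y$ at the last step. Summing over $t$ gives (21).

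(b) The definitions give $p_t=\mathbf Q\xi_t+\mathbf A^\top p_{t+1}$ and $\mathbf A\xi_t=\xi_{t+1}+\mathbf Gp_{t+1}$. Hence

$$v_t-v_{t+1}=\|\xi_t\|^2_{\mathbf Q}+p_{t+1}^\top\mathbf Gp_{t+1},\qquad f_tp_t-f_{t+1}\mathbf A^\top p_{t+1}=(f_t-f_{t+1})p_t+f_{t+1}\mathbf Q\xi_t.$$

The $t$-th term of $\mathcal D^\theta(fp)$ is therefore

$$\begin{aligned}&(f_t-f_{t+1})^2\|p_t\|^2_{\mathbf Q^{-1}}+2f_{t+1}(f_t-f_{t+1})v_t+f_{t+1}^2(v_t-v_{t+1})\\&\qquad=(f_t-f_{t+1})^2\big(\|p_t\|^2_{\mathbf Q^{-1}}-v_t\big)+f_t^2v_t-f_{t+1}^2v_{t+1}.\end{aligned}$$

Now use $v_t\ge0$ and $\mathbf Q^{-1}\preceq q^{-1}I$, and sum over $t$. ∎

The next lemma is the central step. It says that raising the level from $\eta_1$ to $\eta_2$ for $h$ steps pays for the entire discarded future.

**Lemma 4.** Let (14) hold and $s'=s+h\le T+1$. If $0\preceq X\preceq\mathbf M^{\eta_3}_{s'}$, then

$$\mathcal R^{\eta_1}_{s,s'}(X)\preceq\mathcal R^{\eta_2}_{s,s'}(0).$$

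*Proof.* Both recursions are dominated by $\mathbf M^{\eta_3}$, so both are defined. By monotonicity we may take $X=\mathbf M^{\eta_3}_{s'}$. Put

$$X_t=\mathcal R^{\eta_1}_{t,s'}(X),\quad W=\mathcal R^{\eta_2}_{s,s'}(0),\quad\alpha=\frac{\eta_2-\eta_1}{\eta_3-\eta_1},\quad\beta=\sqrt{q(\eta_3-\eta_1)}.$$

Both $\alpha$ and $\beta$ lie in $(0,1)$.

We first construct scalar sequences $\chi$ and $\phi$ on $[s,s']$. Set $(\chi_t,\phi_t)=(1,0)$ at $t=s$ and $t=s+1$. Then change one sequence at a time, as follows.

- Raise $\phi$ from $0$ to $\sqrt\alpha$ in $\lceil1/\beta\rceil$ equal steps.
- Multiply $\phi$ by $1+\beta$ in each of the next $\lceil\beta^{-1}\ln(1/\alpha)\rceil$ steps. Since $1+\beta\ge e^{\beta/2}$, this makes $\phi\ge1$.
- Lower $\chi$ from $1$ to $0$ in $\lceil1/\beta\rceil$ equal steps, and keep both sequences constant afterwards.

Including the first step, this takes at most $4+\beta^{-1}(2+\ln(1/\alpha))<h$ steps, so $\chi_{s'}=0$. In every phase,

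$$(\chi_{t+1}-\chi_t)^2+(\phi_{t+1}-\phi_t)^2\le\beta^2(\alpha\chi_t^2+\phi_t^2),\tag{23}$$

and the left side vanishes at $t=s$.

Fix $\xi_s$, and let $p$ and $v$ be given by Lemma 3(b) for the recursion $(X_t)$ at level $\eta_1$. Apply (21) to $\chi p$ at level $\eta_2$ with terminal matrix $0$, and then use (20) and (22):

$$\|p_s\|^2_{W^{-1}}\le\mathcal D^{\eta_2}(\chi p)\le v_s+\frac1q\sum_{t=s}^{s'-1}(\chi_{t+1}-\chi_t)^2\|p_t\|^2-\frac{\alpha\beta^2}q\sum_{t=s+1}^{s'}\chi_t^2\|p_t\|^2.$$

Next, apply (21) to $\phi p$ at level $\eta_3$, with terminal matrix $X$ and $y=\phi_{s'}\xi_{s'}$. Using (20) and (22) again,

$$0\le\mathcal D^{\eta_3}(\phi p)+\phi_{s'}^2v_{s'}\le\frac1q\sum_{t=s}^{s'-1}(\phi_{t+1}-\phi_t)^2\|p_t\|^2-\frac{\beta^2}q\sum_{t=s+1}^{s'}\phi_t^2\|p_t\|^2.$$

Adding the two inequalities and using (23) gives $\|p_s\|^2_{W^{-1}}\le v_s=\|p_s\|^2_{X_s^{-1}}$. Since $p_s=X_s\xi_s$ is arbitrary, $W^{-1}\preceq X_s^{-1}$, that is, $X_s\preceq W$. ∎

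**Lemma 5.** Under (14), $\mathbf M^{\eta_2}_s\preceq(1+\varepsilon)\mathbf M^\eta_s$ for every $s\in\mathbb N_T$.

*Proof.* Take $s'=T+1$, and let $p$ be given by Lemma 3(b) for the recursion $\mathbf M^{\eta_2}$. Then $p_{T+1}=0$ and $p_s$ is arbitrary. By (21), $\mathcal D^\theta(p)\ge0$ for every feasible $\theta$, and hence also for $\theta=\eta_*$. Write $\eta_2=(1-\lambda)\eta+\lambda\eta_*$, so that $1-\lambda>1/(1+\varepsilon)$. By (22) with $f\equiv1$, followed by (20) and (21),

$$\|p_s\|^2_{(\mathbf M^{\eta_2}_s)^{-1}}\ge\mathcal D^{\eta_2}(p)=(1-\lambda)\mathcal D^\eta(p)+\lambda\mathcal D^{\eta_*}(p)\ge\frac1{1+\varepsilon}\|p_s\|^2_{(\mathbf M^\eta_s)^{-1}}.$$

Inverting this matrix inequality proves the lemma. ∎

*Performance.* By monotonicity and backward induction, the matrices in (15) are defined and satisfy $N_t\preceq\mathbf M^{\eta_2}_t\preceq\mathbf M^{\eta_3}_t$. We claim that $\mathcal R^{\eta_1}_t(N_{t+1})\preceq N_t$ for all $t\in\mathbb N_T$.

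Away from the restart times this is an equality. At $t=s_j$, the left side is $\mathcal R^{\eta_1}_{s_j,s_{j+1}}(N_{s_{j+1}})$. If $s_{j+1}=T+1$, the claim follows from $\eta_1<\eta_2$. Otherwise $s_{j+1}=s_j+h$, and it follows from Lemma 4.

Since $\gamma^2>1/\eta_1$, Lemma 1 and the claim make every bracket in (17) nonpositive under the feedback (15), whatever the disturbance. By Lemma 5,

$$J^\gamma(\mathbf g_\varepsilon,\mathbf d)\le V(N)\le V(\mathbf M^{\eta_2})\le(1+\varepsilon)V(\mathbf M^\eta)=(1+\varepsilon)J^{\gamma,*}.$$

The inequality $J^{\gamma,*}\le J^\gamma(\mathbf g,\mathbf d^*)$ is part 1 of Theorem 1.

*Number of averages.* Run (15) with the decoupled data. As in Appendix I, each determinant that must be nonzero is a rational function of $(\eta_1,\eta_2)$ that is finite and nonzero at $(0,0)$. The decoupled recursion is thus defined outside the zero set of a nonzero polynomial, which has measure zero.

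For $s_j\le t<s_{j+1}$, the gain in (15) is obtained from the zero matrix at time $s_{j+2}$ in $s_{j+2}-t\le\min\{2h,T\}$ steps. By Lemma 2, it differs from a block-diagonal matrix by a matrix of rank at most $\ell\min\{2h,T\}$. Factoring this difference as in Appendix I yields the weights $C^i_t$. ∎

For the operation count in Remark 2, store each matrix as a block-diagonal part plus a factored low-rank part. Identities (18) and (19) update the factors, and the inverse in (18) is applied by the Woodbury formula. Each of the at most $2T$ steps costs $O(nr^2+r^3)$.

## Appendix III. Proof of Theorem 3

The upper bound in part 1 follows from $r(\varepsilon)\le n\ell_x$ and Theorem 2, because $\ell=6\ell_x$ and $h\le12\sqrt{\bar\kappa}\ln(2+1/\varepsilon)$. For the lower bounds, we first take $\ell_x=1$.

### A. The network

Let $0<b\le1/100$, $\rho=1-b$ and $a=\sqrt b/4$. Let $m\ge2$ be a power of two, and put $n=2m$, $T=m+2$ and $\gamma=1$. Let $\omega_1,\dots,\omega_m\in\{\pm1\}^m$ be the mutually orthogonal rows of a Sylvester–Hadamard matrix, with $\omega_1=(1,\dots,1)$. Define the sign vectors $\sigma_{j+2}=(\omega_j,\omega_j)\in\{\pm1\}^n$ for $j\in\mathbb N_m$.

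The only nonzero coefficients in the dynamics are

$$A^i_2=a\ \ (1\le i\le m),\qquad B^i_2=a\ \ (m<i\le n),\qquad A^i_t=\tfrac12\sqrt\rho\,\sigma^i_t\sigma^i_{t+1}\ \ (i\in\mathbb N_n,\ 3\le t<T).$$

Set $Q^0_t=\frac14$, $R^i_t=\frac14$ for $i\ge0$, and $F_t=H_t=0$. The remaining weights are the same for all followers:

| $t$ | $1$ | $2$ | $3$ | $3<t<T$ | $T$ |
|---|---|---|---|---|---|
| $Q^i_t$ | $1/4$ | $0.64$ | $3/4$ | $(1+b)/4$ | $1/2$ |
| $P_t$ | $0$ | $0$ | $b/8$ | $b/8$ | $b/8$ |

The noises $w^1_1,\dots,w^n_1$ are independent standard Gaussians. All other noises and all initial states are zero. Assumptions 1 and 2 hold with $q=\frac14$. The leader is decoupled, and its block of $\mathbf M^\theta_t$ equals $\frac14$ for $t\le T$.

### B. The centralized solution

Consider a level $\theta=1+\mu$ with $0\le\mu\le b^2/1000$. For $t\ge3$, use the coordinates $\sigma^i_tx^i_t$, which at $t=3$ are the original ones. In these coordinates the followers' transition matrix is $\frac12\sqrt\rho\,I$.

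The vectors $e^\pm_j=(\omega_j,\pm\omega_j)/\sqrt n$ form an orthonormal basis, and $\bar x_{j+2}$ is the component of the stacked state along $e^+_j$. Hence (9) is diagonal in this basis for $t\ge3$.

Fix a basis vector. Write its eigenvalue as $\frac12+y_t$ for $4\le t\le T$, and as $M_3=1-\frac b4+y_3$ for $t=3$. Let $\pi_t=b/8$ if the vector is $e^+_{t-2}$, and $\pi_t=0$ otherwise. Then $y_T=\pi_T$, and for $3\le t<T$,

$$y_t=\Phi(y_{t+1})+\pi_t,\qquad\Phi(y)=\frac\rho4\cdot\frac{4y+\mu(1+2y)}{1-2y-\mu(1+2y)}.$$

If $y\ge0$ and $y+\mu\le b/4$, the denominator is positive and

$$\rho y\le\Phi(y)\le\frac{\rho(y+\mu)}{1-2(y+\mu)}\le\Big(1-\frac b2\Big)y+\mu.\tag{24}$$

At most one $\pi_t$ is nonzero. By induction, $0\le y_t\le2\mu/b$ along $e^-_j$, and $0\le y_t\le b/8+2\mu/b$ along $e^+_j$. These bounds keep $y_t+\mu$ below $b/4$, since $2\mu/b\le b/500$.

Now $1-\theta M_3\ge b/4-y_3-\mu$. This is at least $0.98\,b/4$ along $e^-_j$ and at least $0.98\,b/8$ along $e^+_j$. Denote the number $a^2M_3/(1-\theta M_3)$ by $\nu^-$ in the first case and by $\nu^+_j$ in the second. Since $M_3<1$,

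$$\nu^-\le\frac1{4\cdot0.98},\qquad\nu^+_j\le\frac1{2\cdot0.98}.\tag{25}$$

At time $2$, let $(\xi,\zeta)\in\mathbb R^m\times\mathbb R^m$ be the follower part of $\mathbf x_2$, and let $v\in\mathbb R^m$ be the part of $\mathbf u_2$ that belongs to the last $m$ followers. The follower part of $\mathbf A_2\mathbf x_2+\mathbf B_2\mathbf u_2$ is $a(\xi,v)$. Write $\xi_j$ and $v_j$ for coordinates in the basis $\omega_j/\sqrt m$. Maximizing the stage function of Lemma 1 over $\mathbf d_2$ gives

$$\Psi=0.64\big(\|\xi\|^2+\|\zeta\|^2\big)+\sum_{j=1}^m\Big[\frac{v_j^2}4+\frac{\nu^+_j}2(\xi_j+v_j)^2+\frac{\nu^-}2(\xi_j-v_j)^2\Big],\tag{26}$$

plus the leader's state cost and the nonnegative costs of the other actions, which do not affect the dynamics.

For $v=-\xi/5$, (25) bounds the $j$-th bracket by $(0.35/0.98)\xi_j^2$. Hence $\mathbf M^\theta_2\preceq0.998I\prec\theta^{-1}I$, and $\theta$ is feasible. It follows that

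$$\gamma=1>\gamma_*,\qquad\kappa<4000/b^2,\qquad0<J^{1,*}<1.\tag{27}$$

Also, $\gamma$ is regular. Indeed, (10) gives $\breve M^i_t=\frac12$ for $4\le t\le T$, $\breve M^i_3=1-\frac b4$ and $0\le\breve M^i_2\le0.89$, so every $\breve\Delta^i_t$ is positive.

From now on let $\theta=1$, so that $\nu^-=\frac14-\frac b{16}$. Along $e^+_j$, (24) gives $y_3=\tau_jb/8$ with $\rho^m\le\tau_j\le1$. Put

$$\delta_j=\frac{\nu^+_j-\nu^-}2=\frac{\tau_j}{8(2-\tau_j)}\in\Big[\frac{\rho^m}{16},\frac18\Big],\qquad c_j=\frac14+\nu^-+\delta_j\le\frac58.$$

The $j$-th bracket in (26) equals

$$(\nu^-+\delta_j)\xi_j^2+2\delta_j\xi_jv_j+c_jv_j^2.\tag{28}$$

### C. Two disturbances

Fix any $r$-AS strategy $\mathbf g$ with $r<m$. Let the opponent use a deterministic $\mathbf d_1$ with zero leader block. At time $2$, let it play the maximizer that leads to (26), and afterwards let it play $\mathbf d^*$. This is admissible because $\mathbf u_2$ is a function of $\mathbf x_{1:2}$ with at most linear growth. By Lemma 1,

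$$J^1(\mathbf g,\mathbf d)\ge\mathbb E\Psi-\|\mathbf d_1\|^2.\tag{29}$$

Here $\mathbf x_1=0$, $x^0_2=0$ and $z_2=C\xi+C'\zeta$ for some $r\times m$ matrices $C$ and $C'$. Thus $v$ is a function of $(C\xi,\zeta)$.

*First disturbance.* Take $\mathbf d_1=0$. Then $(\xi,\zeta)$ is centered Gaussian with covariance $I/n$, and $J^{1,*}=\mathbb E\min_v\Psi$. By (28),

$$\mathbb E\Psi-J^{1,*}=\sum_{j=1}^mc_j\,\mathbb E\Big(v_j+\frac{\delta_j}{c_j}\xi_j\Big)^2\ge\sum_{j=1}^m\frac{\delta_j^2}{c_j}\operatorname{Var}(\xi_j\mid C\xi,\zeta).$$

The conditional covariance of $\xi$ is $1/n$ times the orthogonal projection onto $\ker C$, so its trace is at least $(m-r)/(2m)$. Moreover, $\delta_j^2/c_j\ge\rho^{2m}/160$ and $0<J^{1,*}<1$. Therefore

$$\frac{\sup_{\mathbf d}J^1(\mathbf g,\mathbf d)}{J^{1,*}}-1>\Big(1-\frac rm\Big)\frac{\rho^{2m}}{320}.\tag{30}$$

*Second disturbance.* Suppose that $bm\le1/25$. Then $\tau_j\ge1-bm\ge0.96$, so $\delta_j>0.115$ and $0.64+\nu^-+\delta_j>1.004$.

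Choose a unit vector $\xi^\circ\in\ker C$, and let the follower part of $\mathbf d_1$ be $(\lambda\xi^\circ,0)$. The random vector $v$ does not depend on $\lambda$. By (26) and (28), the right side of (29) is a quadratic polynomial in $\lambda$ with leading coefficient at least $0.004$. Hence

$$\sup_{\mathbf d}J^1(\mathbf g,\mathbf d)=\infty\qquad\text{if }r<m\text{ and }bm\le\tfrac1{25}.\tag{31}$$

For general $\ell_x=\ell_u$, multiply every coefficient by the identity matrix and use standard Gaussian vectors. The feasible levels are unchanged, $\dim\ker C\ge m\ell_x-r$, and $J^{1,*}<\ell_x$. Thus (30) and (31) hold with $r$ replaced by $r/\ell_x$.

### D. Choice of parameters

Let $\kappa_0=4\cdot10^7$. For $\bar\kappa\ge\kappa_0$, put $b=\sqrt{4000/\bar\kappa}\le1/100$. By (27), the network then has $\kappa<\bar\kappa$.

*Part 1.* Put $Z=1/(25b)$ if $\varepsilon>640^{-2}$, and $Z=\ln(1/\varepsilon)/(6b)$ otherwise. In both cases $Z\ge4$, and $Z$ is at least an absolute constant times $\sqrt{\bar\kappa}\ln(2+1/\varepsilon)$. Let $m$ be the largest power of two not exceeding $\min\{\bar n/2,\bar T-2,Z\}$. Then $m\ge2$, and $m\ell_x$ is at least an absolute constant times $\bar r$.

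In the first case, (31) gives $r(\varepsilon)\ge m\ell_x$. In the second case, $\rho^{2m}\ge e^{-3bm}\ge\sqrt\varepsilon\ge640\varepsilon$, so (30) gives $r(\varepsilon)>m\ell_x/2$.

*Part 2.* Apply (31) with $m$ the largest power of two not exceeding $1/(25b)$.

*Part 3.* Take $b=1/100$. By (30), every strategy with $r<m\ell_x$ is strictly suboptimal.

*Part 4.* Modify the network as follows. Take $a^2=m/2$ and $Q^i_2=\frac14$. For $t\ge3$ and $i\in\mathbb N_n$, take $Q^i_t=0$ and $P_t=1/(4m)$, and take $A^i_t=\sigma^i_t\sigma^i_{t+1}$ when $t<T$. Assumption 1 still holds.

Let $0<\theta\le2$ and $t\ge3$. The eigenvalue along $e^+_j$ is $1/(4m-(j+2-t)\theta)<\frac12$ for $t\le j+2$, and all other follower eigenvalues are zero. Hence $\nu^-=0$ and

$$\nu^+_j=\frac m{2(4m-j\theta)}\in\Big[\frac18,\frac14\Big].$$

Formula (26) holds with $\frac14$ in place of $0.64$, and $v=0$ gives $\mathbf M^\theta_2\preceq\frac38I$. The level $2$ is therefore feasible, so $\gamma=1>\sqrt2\,\gamma_*$.

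At level $1$, one has $\delta_j\ge\frac1{16}$ and $c_j\le\frac58$. The derivation of (30) thus applies with $\rho=1$, and the relative loss exceeds $1/640$ whenever $r\le m\ell_x/2$. ∎
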